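# Curvature Bounds Do Not Suffice for Differentially Private Geodesic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Geodesic regression fits a geodesic to responses on a Riemannian manifold. Kulkarni and Soto bound the sensitivity of the gradients of its energy by $O(1/n)$, with a constant governed by the sectional curvature. For the Fréchet mean, curvature bounds also guarantee an accurate private release. We show that for geodesic regression they do not, and we determine the size of the obstruction.

Consider data in a small ball of radius $r$, with residuals at most $\tau$, on an $N$-dimensional manifold with curvature in $(\kappa_l,\kappa_h)$. The optimal worst-case error of an $\epsilon$-differentially private footpoint has order
$$\frac{\tau N}{n\epsilon}+(\kappa_h-\kappa_l)\,r^2\tau .$$
The second term does not decrease with the sample size. On a closed manifold, such an error floor occurs for a $C^2$-open and dense set of admissible metrics. The floor disappears when $\|\nabla R\|r^2\tau$ is below a constant, and this threshold is sharp up to a constant factor. In particular, we obtain optimal rates on the sphere and on Kendall's shape space.

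## 1. Introduction and Motivation

A basic expectation of a private estimator is that it approaches its non-private counterpart as the sample grows. For manifold-valued data the model case is the Fréchet mean. Reimherr et al. (2021) showed that, for data in a small ball, one record moves the mean by $O(1/n)$, with a constant depending only on the radius and an upper curvature bound. Later work developed the K-Norm Gradient (KNG) mechanism on manifolds (Soto et al., 2022) and private inference for Fréchet means and variances (Jiang et al., 2026).

Kulkarni and Soto (2025) carried this programme over to geodesic regression (Fletcher, 2013). They assume bounded curvature, bounded data and a least-squares geodesic that is $\tau$-close to the data. For nonnegative curvature they bound the sensitivity of the energy gradients by $2\tau/n$. They assess accuracy by experiment and leave open the sensitivity of the fitted parameters themselves. We know of no published accuracy guarantee or lower bound for this problem. Without privacy, Hanik and von Tycowicz (2026) prove local existence and uniqueness for a related estimator on Lie groups.

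In this paper we determine that sensitivity and the best accuracy of any private mechanism. Put
$$\theta=(\kappa_h-\kappa_l)r^2,\qquad \alpha=\frac{N}{n\epsilon},$$
and let $\Lambda$ bound the covariant derivative of the curvature tensor. Under the assumptions of Section 3, with $\epsilon\le1$ and $n\epsilon\ge CN\log(r/\tau)$, the optimal rates are as follows.

| | Every manifold with $\Lambda r^2\tau\le c$ | Worst manifold with curvature in $(\kappa_l,\kappa_h)$ |
|---|---|---|
| Sensitivity of the footpoint | $\tau/n$ | $\tau(1/n+\theta)$ |
| Error of a private footpoint | $\tau\alpha$ | $\tau(\alpha+\theta)$ |
| Excess energy of a private fit | $\tau^2\alpha^2$ | $\tau^2\alpha(\alpha+\theta)$ |

Upper and lower bounds agree up to absolute constants, except for one logarithm in the bottom right entry. The right column holds for every curvature interval, however narrow, and in every dimension $N\ge2$. It is attained by a smooth manifold that does not depend on $n$ or $\epsilon$ and has $\Lambda r^2\tau\le C$.

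The example is a space of constant curvature with a thin lens placed beside the regression line, away from all the data. A geodesic through the lens bends towards the residuals, and this creates competing minimisers. Bending a geodesic with a conformal factor is a familiar device in closing lemmas (Rifford, 2012). Hundrieser et al. (2024) use ties between minimisers, broken by a small added mass, to prove lower bounds for Fréchet means. Our contribution is to show that ties occur for regression inside small convex balls, where the Fréchet mean is stable, and to find exactly how far apart the minimisers can be.

## 2. Background and Notation

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless we say otherwise. Tensors are measured in operator norm.

### 2.1 Riemannian Manifolds

Let $\mathcal M$ be a complete, connected, smooth Riemannian manifold of dimension $N\ge2$. We write $d$ for its distance, $R$ for its curvature tensor and $\Gamma_p^q$ for parallel transport. Suppose the sectional curvatures have absolute value at most $\kappa$, so that $\|R\|\le C\kappa$. We use the following standard facts (do Carmo, 1992; Karcher, 1977).

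- Balls of radius less than $\frac12\min\{\operatorname{inj}\mathcal M,\pi/\sqrt\kappa\}$ are strongly convex.
- Let $d(p,y)<\operatorname{inj}\mathcal M$ and $t=\sqrt\kappa\,d(p,y)\le\pi/2$. At $p$, the function $\frac12d(\cdot,y)^2$ has gradient $-\mathrm{Log}(p,y)$ and Hessian eigenvalues in $[t\cot t,t\coth t]$. The differential of $\mathrm{Exp}(p,\cdot)$ at $\mathrm{Log}(p,y)$ has singular values in $[\frac12,2]$.
- Let $\mathcal M$ be simply connected. If its curvature is negative, then $\operatorname{inj}\mathcal M=\infty$ (Cartan–Hadamard). If its curvature lies in $(K/4,K]$ for some $K>0$, then $\operatorname{inj}\mathcal M\ge\pi/\sqrt K$ (Klingenberg).

### 2.2 Geodesic Regression

For a dataset $D=\{(x_i,y_i)\}_{i=1}^n\subset[0,1]\times\mathcal M$, the geodesic $\gamma(x)=\mathrm{Exp}(p,xv)$ has energy
$$E(\gamma;D)=\frac1{2n}\sum_{i=1}^n d(\gamma(x_i),y_i)^2 .$$
Here $p$ is the footpoint and $v$ is the shooting vector. The geodesic is *$\tau$-close* to $D$ if every distance in the sum is at most $\tau$.

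The responses will lie in $B_r(m_0)$. We minimise over the set $\mathcal G$ of minimising geodesics $[0,1]\to B$, where $B=\overline B_{2r}(m_0)$. When $B$ is strongly convex, the endpoints identify $\mathcal G$ with $B\times B$. We set
$$\rho(\gamma,\gamma')=\max_{x\in\{0,1\}}d(\gamma(x),\gamma'(x)),\qquad X(\gamma;D)=E(\gamma;D)-\min_{\mathcal G}E(\cdot;D).$$
We call $X$ the excess energy. A minimiser is written $\hat\gamma$, and its footpoint $\hat p$.

### 2.3 Differential Privacy

Let $H(D,D')$ count the records in which two datasets differ. They are adjacent if $H=1$. A mechanism releasing $\tilde\gamma\in\mathcal G$, with footpoint $\tilde p$, is $(\epsilon,\delta)$-DP if
$$P_D(A)\le e^\epsilon P_{D'}(A)+\delta$$
for all adjacent $D,D'$ and all events $A$. It is $\epsilon$-DP if $\delta=0$ (Dwork et al., 2006).

If a score $F$ has sensitivity $\Delta$, sampling with density proportional to $\exp(-\epsilon F/(2\Delta))$ is $\epsilon$-DP. Among $K$ candidates, the expected score exceeds the minimum by at most $(2\Delta/\epsilon)(1+\log K)$ (McSherry and Talwar, 2007).

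For lower bounds we use the packing argument of Hardt and Talwar (2010).

**Lemma 2.1.** *Let $\epsilon\le1$. Take $K\ge\max\{2,e^{N/2-1}\}$ datasets $D_j$ that pairwise differ in at most $k\le N/(2\epsilon)+3$ records, and take disjoint events $A_j$. Every $\epsilon$-DP mechanism has $P_{D_j}(A_j^c)\ge c$ for some $j$.*

*Proof.* The largest failure probability $f$ satisfies $f\ge(K-1)e^{-k\epsilon}(1-f)\ge\frac12e^{-4}(1-f)$. ∎

The unit sphere of $\mathbb R^j$ has a $\frac12$-separated subset of size at least $(7/4)^j\ge e^{j/2}$. Indeed, as $\xi$ ranges over a maximal such subset, the balls of radius $\frac47$ centred at $\frac47\xi$ cover the unit ball.

## 3. Sensitivity Analysis

**Assumption 3.1.** *The sectional curvatures lie in $(\kappa_l,\kappa_h)$. With $\kappa=\max\{|\kappa_l|,|\kappa_h|\}$, we have $r\sqrt\kappa\le\pi/8$ and $\operatorname{inj}\mathcal M>4r$.*

**Assumption 3.2.** *We have $n\ge32$ and $0<\tau\le c_0r$, where $c_0$ is a small absolute constant. The class $\mathcal D_n$ consists of the datasets of size $n$ such that:*

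- *the responses lie in $B_r(m_0)$;*
- *the covariates include $0$ and $1$ and have empirical variance at least $1/16$;*
- *every minimiser is $\tau$-close to the data.*

These conditions are more restrictive than those of Kulkarni and Soto, which strengthens our lower bounds. The variance condition excludes the high-leverage designs that make even Euclidean regression unstable.

Let $\Lambda=\sup_B\|\nabla R\|$, and define
$$\theta_*=\begin{cases}0,&\Lambda r^2\tau\le c_0,\\ \theta,&\text{otherwise.}\end{cases}$$
Note that $\theta<1/3$. In the proofs we rescale so that $r=1$.

The following estimates are proved in Appendix B.

**Lemma 3.3.** *Let Assumption 3.1 hold with $r=1$. Let $\gamma_0,\gamma_1\in\mathcal G$ have parameters $(p_0,v_0)$ and $(p_1,v_1)$, and put $\rho=\rho(\gamma_0,\gamma_1)$.*

*(a) We have $\sup_xd(\gamma_0(x),\gamma_1(x))\le\frac32\rho$ and $\|\Gamma_{p_0}^{p_1}v_0-v_1\|\le C\rho$.*

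*(b) If $|x-x'|\ge\frac14$, then $\rho\le C\max_{t\in\{x,x'\}}d(\gamma_0(t),\gamma_1(t))$.*

*(c) Let $D$ have responses in $B$ and covariate variance at least $1/16$, and let $\gamma_0$ be $\tau$-close to $D$. Define $\gamma_s$, $s\in[0,1]$, by moving both endpoints along minimising geodesics, and put $\mathcal E(s)=E(\gamma_s;D)$. There is $Q\in[c\rho^2,C\rho^2]$ such that*
$$|\mathcal E'(s)-\mathcal E'(0)-sQ|\le C(\tau+\rho)\,\rho\,\big(\rho+\min\{\theta,\Lambda\rho\}\big).$$

If $\gamma_0$ is a critical point and $\tau\le1$, integrating (c) gives
$$E(\gamma_1;D)-E(\gamma_0;D)\le C\rho\big(\rho+\tau\min\{\theta,\Lambda\rho\}\big).\tag{1}$$

**Theorem 3.4.** *Let Assumptions 3.1 and 3.2 hold. There is an absolute constant $C_1\ge1$ such that, for $D,D'\in\mathcal D_n$ with $H(D,D')\le n/32$, any respective minimisers satisfy*
$$\rho(\hat\gamma,\hat\gamma')\le C_1\tau\Big(\frac{H(D,D')}n+\theta_*\Big).$$
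*The same bound, up to a constant, holds for the shooting vectors after parallel transport. If $\theta_*=0$, minimisers are unique.*

*Proof.* Some two common records have covariates at least $\frac14$ apart. Otherwise the variance would be at most $\frac1{64}+\frac1{32}<\frac1{16}$. Both minimisers are $\tau$-close to these two records, so Lemma 3.3(b) gives $\rho\le C\tau$.

The endpoints of each minimiser are within $\tau$ of a response, and so lie in the interior of $B$. Hence each minimiser is a critical point of its own energy. Apply Lemma 3.3(c) to $D$, with $\gamma_0=\hat\gamma$ and $\gamma_1=\hat\gamma'$. Then $\mathcal E'(0)=0$. Each record of $D$ or $D'$ contributes at most $C\tau\rho/n$ in absolute value to the derivative at $s=1$, so $|\mathcal E'(1)|\le C\tau\rho H/n$. Therefore
$$c\rho^2\le C\tau\rho\big(H/n+\rho+\min\{\theta,\Lambda\rho\}\big).$$
For small $c_0$ the term $C\tau\rho^2$ is absorbed on the left. If $\Lambda\tau\le c_0$, so is the last term. The shooting vectors are handled by Lemma 3.3(a), and uniqueness follows by taking $D'=D$. ∎

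To show that the term $\theta$ is necessary, we construct the lens.

**Lemma 3.5.** *Let the metric $g_0$ satisfy Assumption 3.1 with $r=1$, and let $\gamma_*\in\mathcal G$ have unit speed and midpoint $m_0$. There are constants $c,c_1,C$, depending on $g_0$, with the following property. Let $h,\eta\in(0,c]$ and $w=c_1\eta h$. Then there are a smooth function $\phi$ supported in a compact set $Z$, and a continuous family of datasets $Y_s$, $0\le s\le h$, each with one record at each of $x=0,\frac12,1$, such that:*

*(i) $\|\nabla^j\phi\|\le C\eta w^{2-j}$ for $0\le j\le3$.*

*(ii) The geodesic $\gamma_*$ is $Cs$-close to $Y_s$. The set $Z$ has $g_0$-distance at least $2w$ from $\gamma_*$, and at least $1/10$ from $\gamma_*(0)$, $\gamma_*(\frac12)$ and $\gamma_*(1)$.*

*(iii) Suppose $g=e^{2\phi}g_0$ satisfies Assumption 3.1. Then every $g$-minimiser for $Y_s$ equals $\gamma_*$ or meets $Z$, and $\gamma_*$ is not a $g$-minimiser for $Y_h$.*

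*If $(\mathcal M,g_0)$ is simply connected with constant curvature, the constants are absolute. If in addition $N\ge3$, we can also arrange:*

*(iv) A totally geodesic surface $\Sigma$ contains $\gamma_*$ and all the responses. The group $O(N-2)$ of isometries fixing $\Sigma$ pointwise preserves $\phi$. Its element $-I$ moves every point of $Z$ by at least $cw$.*

*Proof.* Extend $\gamma_*$ to $[-1,2]$ and take Fermi coordinates $(t,z)\in\mathbb R\times\mathbb R^{N-1}$ along it. Fix unit vectors $u_0,\nu\in\mathbb R^{N-1}$, orthogonal if $N\ge3$.

*The data.* Regard $u_0$ as a normal vector at $\gamma_*(0)$. By inequality (6) of Appendix B, a Jacobi field $J$ along $\gamma_*$ is a bounded linear function of $J(\frac12)$ and $J(1)$. So there are unique vectors $u_{1/2},u_1$, of norm at most $C$, with
$$\sum_{x\in\{0,1/2,1\}}\langle u_x,J(x)\rangle=0\qquad\text{for every Jacobi field }J.$$
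Give $Y_s$ the responses $\mathrm{Exp}(\gamma_*(x),su_x)$. Then $\gamma_*$ is a critical point of the $g_0$-energy. Any competitor with no larger energy is at distance $\rho\le Ch$ from $\gamma_*$. By Lemma 3.3(c), its energy exceeds that of $\gamma_*$ by at least $c\rho^2-Ch(1+\Lambda)\rho^2$. Thus, for small $h$, the geodesic $\gamma_*$ is the unique $g_0$-minimiser for every $Y_s$.

*A bent curve that fits better.* A graph $z=\zeta(t)$ is an unparametrised $g_0$-geodesic exactly when it solves a smooth equation $\zeta''=\Phi(t,\zeta,\zeta')$. Zero is a solution, and the linearisation at zero is the Jacobi equation. Put $\beta=\eta w$, and let $\zeta_0,\zeta_1$ be the solutions with
$$\zeta_0(0)=4w\nu,\qquad \zeta_1(0)=4w\nu+\beta u_0,\qquad \zeta_0'(0)=\zeta_1'(0)=0.$$
Smooth dependence on initial values gives $\|\zeta_0\|_{C^5}\le Cw$ and $\|\zeta_1-\zeta_0\|_{C^5}\le C\beta$ on $[-\frac12,\frac32]$.

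Fix a smooth function $\psi$ equal to $1$ for $t\le\frac16$ and to $0$ for $t\ge\frac13$, and set
$$\zeta=\zeta_0+\psi\,(\zeta_1-\zeta_0).$$
The Jacobi operator along $\gamma_*$ has norm less than $\frac16$. Hence on $[0,\frac13]$,
$$|\zeta-4w\nu|\le w/10+Cw^2+C\beta\le w.$$

Let $\sigma_0$ and $\sigma$ be the unit-speed parametrisations of the graphs of $\zeta_0$ and $\zeta$, normalised by $\sigma_0(0)=(0,4w\nu)$ and $\sigma(1)=\sigma_0(1)$. They also agree at $x=\frac12$. The lengths of the two graphs differ by $O(\beta)$, so in coordinates
$$\sigma(0)-\sigma_0(0)=(t_0,\beta u_0)+O(w\beta),\qquad |t_0|\le C\beta.$$
Half the squared distance to the response $(0,hu_0)$ has differential $-h\langle u_0,dz\rangle$ at the origin, and it has bounded second derivatives. Its value at $\sigma(0)$ minus its value at $\sigma_0(0)$ is therefore $-h\beta+O(w\beta)$. By (1), the energy of $\sigma_0$ exceeds that of $\gamma_*$ by at most $Cw^2$. Together,
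$$3\big(E(\sigma;Y_h)-E(\gamma_*;Y_h)\big)\le Cw^2-h\beta=(C-1/c_1)w^2<0,\tag{2}$$
once $c_1$ is small.

*Making the curve a geodesic.* Let $\mathbf k(t)$ be the covector dual to $\nabla_{\dot\sigma}\dot\sigma$ at $(t,\zeta(t))$. It vanishes outside $[\frac16,\frac13]$. It is a smooth function of $(t,\zeta,\zeta',\zeta'')$ that vanishes for $\zeta_0$, so $\|\mathbf k\|_{C^3}\le C\beta$. Fix a smooth cutoff $\chi$ equal to $1$ near $0$ and to $0$ on $[1,\infty)$, and define
$$\phi(t,z)=\mathbf k(t)\big[(0,z-\zeta(t))\big]\;\chi\big(|z-\zeta(t)|/w\big).$$
This function is supported in
$$Z=\{\tfrac16\le t\le\tfrac13,\ |z-4w\nu|\le2w\}.$$
Its derivatives of order $j\le3$ are $O(\beta w^{1-j})$. This gives (i) and (ii).

Along $\sigma$ we have $\phi=0$. We also have $d\phi=\mathbf k$ there, because the two covectors agree on vectors $(0,z)$ and both annihilate $\dot\sigma$. The $g$-geodesic curvature vector of $\sigma$ is $e^{-2\phi}(\nabla_{\dot\sigma}\dot\sigma-(\nabla\phi)^\perp)$, which therefore vanishes. So $\sigma$ is a unit-speed $g$-geodesic.

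*Proof of (iii).* By (ii), $\gamma_*$ is also a $g$-geodesic, and the two distance functions agree on each ball $B_{1/30}(\gamma_*(x))$ with $x=0,\frac12,1$. So (2) holds for $g$, and $\gamma_*$ is not a $g$-minimiser for $Y_h$. A $g$-minimiser for $Y_s$ lies within $Ch$ of $\gamma_*$ at the three covariates. If it misses $Z$, it is a $g_0$-geodesic with the same energy, and so it equals $\gamma_*$.

*Constant curvature.* For $N\le3$ the constants are uniform over the compact range of possible curvatures. For $N\ge3$, write $z=z_1u_0+z'$ with $z'\perp u_0$. Let $\Sigma$ be the totally geodesic surface given locally by $z'=0$. By uniqueness, $O(N-2)$ fixes each $u_x$, so the responses lie in $\Sigma$.

The curves above lie in the three-dimensional totally geodesic slice $z'\in\mathbb R\nu$. Construct $\phi$ on this slice and extend it by
$$\phi(t,z_1,z')=\phi(t,z_1,|z'|\nu).$$
Likewise, replace $Z$ by the orbit of its part in the slice. On this orbit $|z'|\ge2w$, so the $j$th derivative of $|z'|$ is $O(w^{1-j})$. The coordinate derivatives of $\phi$ therefore keep their bounds.

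The metric has the form
$$a_1(|z|^2)\,dt^2+a_2(|z|^2)\,|dz|^2+a_3(|z|^2)\langle z,dz\rangle^2,$$
with smooth $a_i$ that do not depend on $N$. Hence (i) holds with an absolute constant. Along $\sigma$, both $d\phi$ and $\mathbf k$ annihilate vectors normal to the slice, so $\sigma$ is still a $g$-geodesic. The arguments for (ii) and (iii) are unchanged, and (iv) follows from $|z'|\ge2w$. ∎

**Theorem 3.6.** *Let $N\ge2$, $\kappa_l<\kappa_h$, $r\sqrt\kappa\le\pi/8$ and $0<\tau\le c_0r$. There is an $N$-dimensional manifold $\mathcal M^\sharp$ that satisfies Assumption 3.1, has $\Lambda r^2\tau\le C$, and has the following property. For every $n\ge32$, two adjacent datasets in $\mathcal D_n$ have minimisers with*
$$d(\hat p,\hat p')\ge c\tau(1/n+\theta).$$

*Proof.* *The manifold.* At least one of $\kappa_l+\theta/4$ and $\kappa_h-\theta/4$ has absolute value at least $\theta/4$. Call it $\kappa_0$. Apply Lemma 3.5 to the simply connected space of curvature $\kappa_0$, with $h=c\tau$ and $\eta=c\theta$. Let $\mathcal M^\sharp$ carry the metric $g$.

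For $g_0$-orthonormal $U,V$, the sectional curvature of $g$ is
$$e^{-2\phi}\big(\kappa_0-\nabla^2\phi(U,U)-\nabla^2\phi(V,V)+(U\phi)^2+(V\phi)^2-\|\nabla\phi\|^2\big).$$
By (i), this is within $C\eta\le\theta/10$ of $\kappa_0$. It therefore lies in $(\kappa_l,\kappa_h)$, and it is either negative or strictly quarter-pinched. In both cases the injectivity radius is at least $8$. Differentiating the corresponding formula for the curvature tensor gives $\Lambda\le C\eta/w\le C/\tau$.

*A tie.* We claim that there are:

- a dataset $Y$, equal to some $Y_s$ or to its reversal under $x\mapsto1-x$;
- a point $o$ and a number $a\in[c\theta\tau,Ch]$;
- the unit sphere $\Xi$ of a subspace of $T_o\mathcal M^\sharp$ of dimension $\max\{1,N-2\}$;

such that $\mathrm{Exp}(o,a\xi)$ is the footpoint of a minimiser for $Y$ for every $\xi\in\Xi$.

Suppose $N=2$. Consider the set of $s$ for which $\gamma_*$ is a minimiser, and the set of $s$ for which some minimiser meets $Z$. These sets are closed and nonempty, and they cover $[0,h]$. So they intersect. By Lemma 3.3(a), the two resulting minimisers satisfy $\rho\ge w$. After reversal if necessary, their footpoints are at least $w$ apart. We take $o$ to be their midpoint.

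Suppose $N\ge3$. A minimiser $\gamma$ for $Y_h$ meets $Z$. Apply Lemma 3.3(a) to $\gamma$ and its image under $-I$. By (iv), some endpoint of $\gamma$ is at distance $a\ge cw$ from $\Sigma$. After reversal if necessary, this endpoint is the footpoint. Take $o$ to be its nearest point on $\Sigma$, and take $\Xi$ to be the unit normal sphere at $o$. The claim follows by symmetry.

*Breaking the tie.* Write $n=3m+k$ with $1\le k\le m$, and let $\ell\in\{0,h\}$. Let $D_\xi$ consist of $m$ copies of $Y$ and $k$ copies of $(0,y_\xi)$, where
$$y_\xi=\mathrm{Exp}(o,(a+\ell)\xi).$$
Each of the three covariates has frequency at least $\frac14$, so the variance is at least $\frac18$. The minimal energy is at most $Ch^2$. Every minimiser is therefore $Ch$-close to $Y$, and hence also to the added records. Since $h=c\tau$, we get $D_\xi\in\mathcal D_n$. The same holds if the added records use several different values of $\xi$.

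Compare any $\gamma\in\mathcal G$ with the minimiser for $Y$ whose footpoint is $\mathrm{Exp}(o,a\xi)$. This gives
$$X(\gamma;D_\xi)\ge\frac k{2n}\big(d(\gamma(0),y_\xi)^2-\ell^2\big).\tag{3}$$
Take $\ell=0$ and $k\le3$. By (3), the datasets $D_{\pm\xi}$ have unique least-squares footpoints, and these are $2a$ apart. The datasets are joined by at most three adjacent steps in $\mathcal D_n$. One of these steps moves a footpoint by at least $2a/3\ge c\theta\tau$.

*The term $\tau/n$.* This part works on any manifold satisfying Assumption 3.1. For a unit vector $\xi\in T_{m_0}\mathcal M$, let $D^0_\xi$ have $\lfloor n/2\rfloor$ records $(1,m_0)$ and $k\le n/2$ records $(0,\mathrm{Exp}(m_0,\tau\xi/3))$, with the remaining records equal to $(0,m_0)$.

Even if several values of $\xi$ are mixed, the least-squares footpoint is within $\tau/3$ of some response, and hence within $\tau$ of all of them. So these datasets lie in $\mathcal D_n$. By the triangle inequality, the footpoint for $D^0_\xi$ is
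$$\mathrm{Exp}\Big(m_0,\frac{k\tau}{3\lceil n/2\rceil}\,\xi\Big).\tag{4}$$
Taking $k=1$ and opposite directions completes the proof. ∎

## 4. Utility Results

### 4.1 Optimal Rates

Our lower bounds apply even to mechanisms that are private only on $\mathcal D_n$.

**Theorem 4.1.** *Let Assumptions 3.1 and 3.2 hold, and let $\epsilon\le1$.*

*(a) On $\mathcal M^\sharp$, for every $(\epsilon,\delta)$-DP mechanism with $\delta\le1/25$, some $D\in\mathcal D_n$ with a unique least-squares footpoint satisfies*
$$P_D\big(d(\tilde p,\hat p)\ge c\theta\tau\big)\ge1/40.$$

*(b) Let $\alpha\le1/8$. On $\mathcal M^\sharp$, every $\epsilon$-DP mechanism satisfies*
$$\sup_{D\in\mathcal D_n}\mathbb E\,d(\tilde p,\hat p)\ge c\tau(\alpha+\theta),\qquad \sup_{D\in\mathcal D_n}\mathbb E\,X(\tilde\gamma;D)\ge c\tau^2\alpha(\alpha+\theta).$$
*On every manifold satisfying Assumption 3.1, these two bounds hold with $\theta$ replaced by $0$.*

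*Proof.* (a) Use $D_{\pm\xi}$ with $\ell=0$ and $k\le3$. The open balls of radius $a$ about their footpoints are disjoint. By group privacy, the larger failure probability $f$ satisfies
$$1-f\le e^3f+(1+e+e^2)\delta.$$
Hence $f\ge1/40$.

(b) Choose $k\equiv n\pmod 3$ with $N/(2\epsilon)\le k<N/(2\epsilon)+3$. Then $\alpha/2\le k/n\le1/4$.

First use the datasets $D^0_\xi$, with $\xi$ in a maximal $\frac12$-separated set. Their footpoints (4) are $c\tau\alpha$-separated. Hessian comparison gives $X(\gamma;D^0_\xi)\ge c\,d(\gamma(0),\hat p)^2$. Lemma 2.1 now yields the bounds $c\tau\alpha$ and $c\tau^2\alpha^2$ on every manifold. Part (a) supplies $c\tau\theta$, so it remains to prove the excess energy bound $c\tau^2\alpha\theta$.

Use $D_\xi$ with $\ell=h$. For a small constant $c_2\le\frac12$, let
$$A_\xi=\{\gamma:X(\gamma;D_\xi)<c_2kha/n\}.$$
By (3), each $\gamma\in A_\xi$ has $d(\gamma(0),y_\xi)<h+a/2$. Since $d(y_\xi,y_{-\xi})=2(h+a)$, the events $A_\xi$ and $A_{-\xi}$ are disjoint. For $N=2$ these two events suffice.

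Now let $N\ge3$. All the points involved lie in a ball where the curvature is constant. Since $d(y_\xi,\Sigma)=h+a$, each $\gamma\in A_\xi$ has $d(\gamma(0),\Sigma)>a/2$. So the component of $W=\mathrm{Log}(o,\gamma(0))$ normal to $\Sigma$ is $b\xi'$, with $\xi'\in\Xi$ and $b\ge a/4$.

Apply to $\gamma$ an element of $O(N-2)$ that takes $\xi'$ to $\xi$. This preserves the energy for $Y$. Let $d_1$ and $d_2$ be the distances from the footpoint to $y_\xi$ before and after. Let $S$ solve $S''+\kappa_0S=0$ with $S(0)=0$ and $S'(0)=1$. In the relevant range $t/2\le S(t)\le2t$, and the law of cosines gives
$$d_1^2-d_2^2\ge\int_{d_2}^{d_1}S(t)\,dt=S(a+h)\frac{S(\|W\|)}{\|W\|}\,b\,\big(1-\langle\xi,\xi'\rangle\big)\ge c\,ha\,\|\xi-\xi'\|^2.$$
Thus $X(\gamma;D_\xi)\ge c(k/n)ha\|\xi-\xi'\|^2$. For small $c_2$ this forces $\|\xi-\xi'\|<\frac14$. The direction $\xi'$ depends only on $\gamma$, so the events $A_\xi$ are disjoint over a $\frac12$-separated subset of $\Xi$.

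In every dimension, Lemma 2.1 now gives expected excess energy at least $ckha/n\ge c\tau^2\alpha\theta$. ∎

The matching mechanism is constructed in Appendix A.

**Theorem 4.2.** *Let Assumptions 3.1 and 3.2 hold, and let $\alpha\log(r/\tau)\le c$. There is a mechanism that is $\epsilon$-DP on all datasets and satisfies, for every $D\in\mathcal D_n$ and every minimiser $\hat\gamma$,*
$$\mathbb E\,\rho(\tilde\gamma,\hat\gamma)\le C\tau(\alpha+\theta_*),\qquad \mathbb E\,X(\tilde\gamma;D)\le C\tau^2\alpha\Big(\alpha+\theta_*\log\big(2+\theta_*/\alpha\big)\Big).$$

### 4.2 Generic Metrics

Fix a closed manifold, a point $m_0$, and the numbers $\kappa_l,\kappa_h,r,\tau$. Let $\mathcal U$ be the set of smooth metrics satisfying Assumption 3.1. On a closed manifold the injectivity radius is continuous in the $C^2$ topology (Ehrlich, 1974), so $\mathcal U$ is $C^2$-open.

We say that a metric has an *error floor* if the conclusion of Theorem 4.1(a) holds for all $n\ge32$, with $c\theta\tau$ replaced by some $a>0$ that does not depend on $n$.

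**Theorem 4.3.** *The metrics with an error floor contain a $C^2$-open and dense subset of $\mathcal U$.*

*Proof.* Given $g_0\in\mathcal U$, apply Lemma 3.5 with $h$ small in terms of $g_0$ and $\tau$. By (i), taking $\eta$ small makes $g$ an element of $\mathcal U$ that is as close to $g_0$ as we wish. It suffices to show that every $g'$ near $g$ has an error floor.

Keep the datasets $Y_s$, and identify geodesics with their pairs of endpoints. Measure $\rho$ using $g$, and let $W=\{\rho(\cdot,\gamma_*)\le1/30\}$. As $g'\to g$, distances converge uniformly. Any limit of $g'$-midpoints is a $g$-midpoint, and that midpoint is unique. So the energies converge uniformly on $[0,h]\times W$. In particular, for $g'$ near $g$, the minimal energies are at most $Ch^2$ and all minimisers lie in $W$.

Limits of $g'$-minimisers are $g$-minimisers. By (iii) and Lemma 3.3(a), each $g$-minimiser either equals $\gamma_*$ or has $\rho(\cdot,\gamma_*)\ge w$. By compactness, for $g'$ close enough to $g$ and every $s$, all minimisers lie in
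$$\{\rho(\cdot,\gamma_*)\le w/3\}\ \cup\ \{\rho(\cdot,\gamma_*)\ge2w/3\}.$$
Moreover, they lie in the first set when $s=0$ and in the second when $s=h$.

Since $[0,h]$ is connected, some $Y_s$ has a minimiser in each set. After reversal if necessary, these have distinct footpoints. The tie-breaking step of Theorem 3.6 with $\ell=0$, and the proof of Theorem 4.1(a), now apply without change. ∎

### 4.3 Sphere and Kendall Shape Space

The three spaces in the experiments of Kulkarni and Soto are symmetric, so $\Lambda=0$. The left column of our table therefore gives the optimal rates on:

- the unit sphere, for $r<\pi/8$;
- Kendall's planar shape space, for $r<\pi/16$;
- $\mathrm{SPD}(2)$ with the affine-invariant metric, for $r<\sqrt2\,\pi/8$.

These guarantees are fragile in two ways. On the first two spaces, Theorem 4.3 shows that arbitrarily $C^2$-small changes of the metric destroy them. On $\mathrm{SPD}(2)$, Kulkarni and Soto allow any finite radius and residual bound. Appendix C shows that an error floor then occurs with no change of metric.

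## 5. Discussion

A gradient sensitivity of order $1/n$ does not make the parameters of geodesic regression privately estimable. Under curvature bounds alone, the smallest worst-case error as $n\to\infty$ has order $(\kappa_h-\kappa_l)r^2\tau$. This limit applies to KNG, output perturbation and private gradient descent alike. It depends on the width of the curvature interval, whatever the sign of the curvature. A bound on $\nabla R$ removes it, and Theorem 3.4 then provides the sensitivity needed for output perturbation.

Our results have several limits. The upper bounds concern small balls and well-spread covariates, and we do not claim that our mechanism is efficient. The threshold for $\Lambda r^2\tau$ is located only up to a constant, and a logarithm remains in one excess energy bound. The lower bounds concern worst-case datasets and the footpoint, and hence the pair of parameters, but not the shooting vector alone. The floor in Theorem 4.3 depends on the metric and may be very small.

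## Appendix A. Sampling a Private Geodesic

We prove Theorem 4.2 with $r=1$. The first stage is a smoothed inverse sensitivity mechanism, following Asi and Duchi (2020).

Give $\mathcal G=B\times B$ the product volume. Let $V(s)$ be the volume of the $\rho$-ball of radius $s$ about any fixed centre. Convexity of $B$ and the bounds on the differential of $\mathrm{Exp}$ give
$$V(\lambda s)\le(4\lambda)^{2N}V(s),\qquad\lambda\ge1.\tag{5}$$

*First stage.* Put $b=C_1\tau/n$ and
$$F(\gamma;D)=\inf\big\{H(D,D')+\rho(\gamma,\gamma')/b:\ D'\in\mathcal D_n,\ \gamma'\text{ a minimiser for }D'\big\}.$$
This score is continuous in $\gamma$ and has sensitivity at most $1$ on all datasets. Draw $\gamma_1$ with density proportional to $e^{-\epsilon F/4}$. This step is $\epsilon/2$-DP.

Let $D\in\mathcal D_n$. Theorem 3.4 gives
$$\min\{n/32,\ \rho(\gamma,\hat\gamma)/b-n\theta_*\}\le F(\gamma;D)\le\rho(\gamma,\hat\gamma)/b.$$
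Put
$$s_0=bN/\epsilon=C_1\tau\alpha,\qquad \lambda_0=C+2\theta_*/\alpha,\qquad \rho_1=\rho(\gamma_1,\hat\gamma).$$
With balls centred at $\hat\gamma$, the normalising constant is at least $e^{-N/4}V(s_0)$. Where $\rho(\gamma,\hat\gamma)>\lambda_0s_0$, we have $F\ge\min\{n/32,\rho(\gamma,\hat\gamma)/(2b)\}$. Summing over shells and using (5), we obtain for $\lambda\ge\lambda_0$
$$P(\rho_1>\lambda s_0)\le e^{N/4}\sum_{j\ge0}\big(4(\lambda+j+1)\big)^{2N}e^{-N(\lambda+j)/8}+e^{N/4}(16/s_0)^{2N}e^{-n\epsilon/128}.$$
The first term is at most $e^{-\lambda/16}$ if the constant in $\lambda_0$ is large. The second is at most $\tau^2\alpha^2$, because $\alpha\log(1/\tau)\le c$.

Set $r_1=\lambda_0s_0$, which has order $\tau(\alpha+\theta_*)$. Since $\rho_1\le4$, integrating the tail gives
$$\mathbb E[\rho_1^2;\ \rho_1>r_1]\le C\tau^2\alpha^2.$$
By (1), a geodesic at distance $\rho$ from $\hat\gamma$ has excess energy at most $C\rho(\rho+\theta_*\tau)$. If $\theta_*\le\alpha$, releasing $\gamma_1$ therefore proves the theorem.

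*Second stage.* Suppose $\theta_*=\theta>\alpha$, so that $r_1$ has order $\theta\tau$. Let $U$ be the closed ball of radius $r_1$ about $\gamma_1$. By (5), it has an $\alpha\tau$-net of size at most $(C\theta/\alpha)^{2N}$. On this net, use as score the sum over all records of
$$\tfrac12d(\gamma(x_i),y_i)^2-\tfrac12d(\gamma_1(x_i),y_i)^2,$$
with each term clipped to $[-L,L]$, where $L=C\tau r_1$. The sensitivity is at most $2L$. Release the output of the exponential mechanism with budget $\epsilon/2$. By composition the whole procedure is $\epsilon$-DP. Since $\rho(\tilde\gamma,\hat\gamma)\le\rho_1+r_1$, the first bound of the theorem follows.

If $\rho_1\le r_1$, every geodesic in $U$ is $C\tau$-close to $D$, so no term is clipped. Some net point has excess energy at most $C\tau^2\alpha\theta$. In expectation, the exponential mechanism adds at most
$$\frac{CL}{n\epsilon}\,N\log(2+\theta/\alpha)\le C\tau^2\alpha\theta\log(2+\theta/\alpha).$$
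If $\rho_1>r_1$, the excess energy is at most $C\rho_1^2$. This case contributes at most $C\tau^2\alpha^2$ to the expectation. ∎

## Appendix B. Riemannian Geometry

We prove Lemma 3.3. Bounds on $\nabla R$ are also used to control second derivatives of the exponential map by Criscitiello and Boumal (2023). Here we need, in addition, an estimate that survives without such a bound.

*A boundary value estimate.* Geodesics in $\mathcal G$ have speed at most $4$, so their Jacobi operators satisfy $\|A\|\le16\kappa\le\pi^2/4$. Suppose $f''+Af=u$ on $[0,1]$, and put $M=\max\{\|f(0)\|,\|f(1)\|\}$. Linear interpolation gives $\|f\|_\infty\le M+\frac18\|f''\|_\infty$. Since $\pi^2/32<\frac13$,
$$\|f\|_\infty\le\tfrac32(M+\|u\|_\infty),\qquad\|f'\|_\infty\le C(M+\|u\|_\infty).$$
Apply this on a rescaled subinterval $[x,x']$, and then use Gronwall's inequality. For every Jacobi field $J$ we obtain
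$$|x-x'|\,\|J\|_\infty\le C\big(\|J(x)\|+\|J(x')\|\big).\tag{6}$$

*Part (a).* The Jacobi fields $J_s=\partial_s\gamma_s$ satisfy $\max\{\|J_s(0)\|,\|J_s(1)\|\}=\rho$. Hence $\|J_s\|_\infty\le\frac32\rho$ and $\|J_s'\|_\infty\le C\rho$. Integrate in $s$, using $D_s\dot\gamma_s=J_s'$.

*Part (b).* The restrictions of $\gamma_0$ and $\gamma_1$ to $[x,x']$ belong to $\mathcal G$ after reparametrisation. Interpolate between them in the same way, and extend each intermediate geodesic to the original interval $[0,1]$. The extensions have speed at most $16$. At $x$, their variation fields and the derivatives of those fields are bounded by a constant times the maximum in (b). Gronwall's inequality gives the same bound at $0$ and $1$. Integrate in $s$.

*Part (c).* Transport an orthonormal frame along $s\mapsto\gamma_s(0)$, and then along each $\gamma_s$. In this frame $D_s=\partial_s+\Omega$, where $\Omega=0$ at $x=0$ and $\|\partial_x\Omega\|=\|R(\dot\gamma_s,J_s)\|$. So $\|\Omega\|\le C\rho$.

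Let $v_s$, $j_s$ and $A_s$ be the coordinates of $\dot\gamma_s$, $J_s$ and the Jacobi operator. Then $\|v_s-v_0\|\le C\rho$. We bound $A_s-A_0$ in two ways. The curvature interval gives
$$\big\|A_s-\kappa_l(\|v_s\|^2I-v_sv_s^{\top})\big\|\le16\theta.$$
Differentiation gives $\|\partial_sA_s\|\le C(1+\Lambda)\rho$. With $\mu=\min\{\theta,\Lambda\rho\}$, these bounds yield
$$\|A_s-A_0\|\le C(\rho+\mu).$$

The endpoints move along geodesics, so $\partial_sj_s=-\Omega j_s$ at $x=0$ and $x=1$. Thus $f=j_s-j_0$ has boundary values $O(\rho^2)$. It solves $f''+A_sf=(A_0-A_s)j_0$, and the boundary value estimate gives
$$\|j_s-j_0\|_\infty\le C\rho(\rho+\mu).$$

Fix a record $(x,y)$, and let $G_s$ be the coordinates of $-\mathrm{Log}(\gamma_s(x),y)$. Then $\|G_s\|\le\tau+\frac32\rho$. Hessian comparison and the bound on $\Omega$ give
$$\partial_sG_s=j_s(x)+O\big((\tau+\rho)\rho\big).$$
The derivative of $\frac12d(\gamma_s(x),y)^2$ in $s$ is $\langle G_s,j_s(x)\rangle$. Its change from $s=0$ is
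$$\langle G_s-G_0,j_0(x)\rangle+\langle G_s,j_s(x)-j_0(x)\rangle=s\|j_0(x)\|^2+O\big((\tau+\rho)\rho(\rho+\mu)\big).$$
Averaging over the records proves the estimate, with $Q=\frac1n\sum_i\|J_0(x_i)\|^2\le C\rho^2$.

Finally, square (6) and average over all pairs of covariates. This gives $\rho^2\operatorname{Var}(x)\le CQ$, so $Q\ge c\rho^2$. ∎

## Appendix C. Symmetric Positive Definite Matrices

**Theorem C.1.** *On $\mathrm{SPD}(2)$ with the affine-invariant metric, define $\mathcal D_n$ with $r=30$ and $\tau=20$. There is $a>0$ such that, for every $n=62m+1$ with $m\ge1$, two adjacent datasets in $\mathcal D_n$ have unique least-squares footpoints at distance $2a$. Every $(\epsilon,\delta)$-DP mechanism misses one of them by at least $a$ with probability at least $(1-\delta)/(1+e^\epsilon)$.*

*Proof.* We first work in the hyperbolic plane of curvature $-1$. Take two perpendicular lines through a point $o$. Let $q$ lie on the first line and $y_\pm$ on the second, all at distance $6$ from $o$. Let $Y$ consist of $(0,y_+)$, $(0,y_-)$, thirty copies of $(\frac12,o)$ and thirty copies of $(1,q)$. Its covariate variance exceeds $0.078$.

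The midpoint of the geodesic from $y_+$ to $q$ is at distance $\operatorname{artanh}(2^{-1/2}\tanh6)<1$ from $o$. The sum of squared residuals of this geodesic is therefore less than $144+30=174$.

Now consider a geodesic inside the first line. Let $s_0,s_{1/2},s_1$ be its signed positions, with $o$ at $0$ and $q$ at $6$. Since $s_0+6=2s_{1/2}-(s_1-6)$, the Cauchy–Schwarz inequality gives
$$s_{1/2}^2+(s_1-6)^2\ge(s_0+6)^2/5.$$
Also,
$$\cosh d(\gamma(0),y_\pm)=\cosh6\cosh s_0\ge\cosh(5+|s_0|).$$
The sum of squared residuals is therefore at least
$$2(5-s_0)^2+6(6+s_0)^2\ge181.5.$$

So no minimiser lies in the first line. Reflection in that line preserves $Y$, and thus produces two minimisers that differ at an endpoint. After reversal if necessary, they have distinct footpoints $p_\pm$.

Take $m$ copies of $Y$ and add the record $(0,p_\pm)$. The minimisers for the resulting dataset are exactly the minimisers for $Y$ with footpoint $p_\pm$. Their residuals are below $14$, the responses lie within $20$ of $o$, and the covariate variance exceeds $1/16$.

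The space $\mathrm{SPD}(2)$ is the product of a line and a hyperbolic plane of curvature $-\frac12$. Place the data in one hyperbolic slice, which multiplies all distances by $\sqrt2$. The energy splits over the two factors, so the minimisers stay in that slice. Finally, privacy applied to the disjoint open balls of radius $a$ about the two footpoints gives $1-f\le e^\epsilon f+\delta$ for the larger failure probability $f$. ∎
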